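# A short convergence proof for OR-SAGA

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We give a short proof of the convergence estimates of Necoara and Patrascu for OR-SAGA, a relaxed proximal SAGA method for smooth and strongly convex finite sums. The proof expands one square, computes one variance and compares two scalars. It treats under- and over-relaxation together and needs no lower bound on the Lyapunov weight. The published theorem needs two corrections, and we show by examples that neither can be omitted. The under-relaxed estimate can fail when the relaxation parameter is below about $N^{-3}$, where $N$ is the number of summands. The over-relaxed estimate holds on the entire published range, but its factor can exceed one, and the method can then diverge in mean square.**

## I. Introduction

Many optimization models built from data or from random scenarios ask for the minimum of an average of convex functions:

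$$\min_{x\in\mathbb R^n} f(x),\qquad f=\frac1N\sum_{i=1}^N f_i. \tag{1}$$

In scenario-based predictive control, $f_i$ is the cost of one scenario. In supervised learning, it is the regularized loss on one observation. In both cases $N$ is large, which favors methods that access one summand per iteration.

Variance reduction methods such as SAG [6], SVRG [5] and SAGA [3] converge linearly on smooth and strongly convex instances of (1). Defazio's Point-SAGA [2] replaces the gradient step of SAGA by a proximal step and attains an accelerated rate. Necoara and Patrascu [7] introduced OR-SAGA, which gives the sum of the stored gradients a free weight $\alpha$ and reduces to Point-SAGA for $\alpha=1/N$. Their main result [7, Theorem 3.4] bounds one step of the Lyapunov function used in [2], [4]. Its proof passes through proximal operators of conjugate functions, two firm non-expansiveness inequalities, an inner product identity and a completion of squares. It then treats $\alpha\le1/N$ and $\alpha\ge1/N$ separately, and states the parameter ranges without the calculation behind them. We know of no other proof for general $\alpha$.

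For $\alpha=1/N$, the simplest analysis we know is that of Condat and Richtárik [1], who square the optimality condition of the proximal step. A related inequality appears in [9, Lemma 2]. We borrow this idea, and at $\alpha=1/N$ our Lemma 3.1 is essentially the argument of [1], which has sharper constants. That argument uses the fact that the correction added to the iterate has mean zero, which in general fails for every other $\alpha$.

In this paper we handle the relaxation with three observations. First, the step size of [7] is exactly the one for which the squared optimality condition bounds the part of the Lyapunov function that changes. Second, both rates of [7] are instances of a single expression, which one Cauchy–Schwarz inequality produces. Third, a single parameter condition, obtained from the monotonicity of $t\mapsto t-1/t$, covers both regimes. The result is Theorem 3.2, and Corollary 3.3 translates it into the form given in [7].

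Theorem 3.4 of [7] is not true exactly as printed, so we specify what we prove.

- Part (i) holds as printed for $N\ge2$ and $\alpha\ge1/(N^3-N)$. It holds without these restrictions if the square root in the definition of its constant $\zeta$ is deleted. With neither change it is false (Example 4.1).
- The inequality of part (ii) holds as printed. The accompanying claim that its factor is always below one is false (Example 4.2), and we give the exact condition for it.

### A. Problem formulation

We work under the hypotheses of [7]. The functions $f_i$ are differentiable, and there are constants $\sigma,L>0$ such that the following hold for all $i$ and all $x,x'\in\mathbb R^n$.

*Assumption 1.1 (strong convexity):* $\langle\nabla f_i(x)-\nabla f_i(x'),x-x'\rangle\ge\sigma\|x-x'\|^2$.

*Assumption 1.2 (smoothness):* $\|\nabla f_i(x)-\nabla f_i(x')\|\le L\|x-x'\|$.

We quote one textbook fact [8, Theorem 2.1.5]: a convex function $\phi$ on $\mathbb R^n$ with $L$-Lipschitz gradient satisfies $\langle\nabla\phi(x)-\nabla\phi(x'),x-x'\rangle\ge\frac1L\|\nabla\phi(x)-\nabla\phi(x')\|^2$. Adding this inequality to Assumption 1.1 gives

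$$2\langle\nabla f_i(x)-\nabla f_i(x'),x-x'\rangle\ge\sigma\|x-x'\|^2+\frac1L\|\nabla f_i(x)-\nabla f_i(x')\|^2. \tag{2}$$

Let $x^*$ be the solution of (1) and put $u_j^*=\nabla f_j(x^*)$, so that $\sum_j u_j^*=0$.

## II. OR-SAGA is an implicit gradient step

Write $\operatorname{prox}_{\rho f_i}(s)$ for the minimizer of $f_i(x)+\frac1{2\rho}\|x-s\|^2$. The method of [7] has parameters $\alpha,\rho>0$ and starts from arbitrary $x^0,u_1^0,\dots,u_N^0\in\mathbb R^n$.

> **Algorithm OR-SAGA.** For $k\ge0$:
>
> 1. Draw $i$ uniformly from $\{1,\dots,N\}$, independently of the past.
> 2. Set $s_i^k=x^k+\rho\big(u_i^k-\alpha\sum_{j}u_j^k\big)$.
> 3. Set $x^{k+1}=\operatorname{prox}_{\rho f_i}(s_i^k)$.
> 4. Set $u_i^{k+1}=(s_i^k-x^{k+1})/\rho$, and $u_j^{k+1}=u_j^k$ for $j\ne i$.

We put $\theta=\alpha N$ and denote the errors by

$$e^k=x^k-x^*,\qquad d_j^k=u_j^k-u_j^*,\qquad \bar d^k=\frac1N\sum_j d_j^k,\qquad D^k=\frac1N\sum_j\|d_j^k\|^2.$$

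*Lemma 2.1:* If index $i$ is drawn at step $k$, then $d_i^{k+1}=\nabla f_i(x^{k+1})-\nabla f_i(x^*)$ and

$$e^{k+1}+\rho d_i^{k+1}=z_i,\qquad\text{where } z_i:=e^k+\rho\,(d_i^k-\theta\bar d^k). \tag{3}$$

*Proof:* The optimality condition of step 3 says that $u_i^{k+1}=\nabla f_i(x^{k+1})$. For (3), subtract $x^*+\rho u_i^*$ from $x^{k+1}+\rho u_i^{k+1}=s_i^k$ and use $\sum_j u_j^*=0$. ■

## III. Convergence analysis of OR-SAGA

Assumptions 1.1 and 1.2 are in force throughout, and $\mathbb E_k$ denotes expectation over the index drawn at step $k$, given the past. For $\beta>0$, the Lyapunov function and the step size of [7] are

$$T^k=\|e^k\|^2+\beta D^k,\qquad \rho=\sqrt{\frac14\Big(\frac1L-\frac{\sigma\beta}N\Big)^2+\frac\beta N}-\frac12\Big(\frac1L-\frac{\sigma\beta}N\Big).$$

We always take this $\rho$, and we use only that it is the positive solution of

$$\kappa\Big(\rho^2+\frac\rho L\Big)=\frac\beta N,\qquad\text{where }\kappa=\frac1{1+\sigma\rho}. \tag{4}$$

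The relaxation enters through two numbers:

$$\delta=|1-1/\theta|,\qquad c=2\theta\max\{\theta-1,0\}.$$

Finally, (4) reads $1+\sigma\rho=N\rho^2/\beta+N\rho/(L\beta)$, so we may define $y>0$ by

$$y^2:=1+\sigma\rho-\frac{\rho}{L\beta}\ \ge\ \frac{N\rho^2}{\beta}. \tag{5}$$

*Lemma 3.1:* For all $\alpha,\beta>0$,

$$\mathbb E_k[T^{k+1}]\le\kappa(1+\delta)\|e^k\|^2+\kappa\Big(1+\frac cN\Big)y^2\beta D^k.$$

*Proof:* Square (3), bound the cross term by (2), and apply (4):

$$\kappa\|z_i\|^2\ge\kappa(1+\sigma\rho)\|e^{k+1}\|^2+\kappa\Big(\rho^2+\frac\rho L\Big)\|d_i^{k+1}\|^2=\|e^{k+1}\|^2+\frac\beta N\|d_i^{k+1}\|^2.$$

The right side is $T^{k+1}$ without the unchanged terms $\frac\beta N\sum_{j\ne i}\|d_j^k\|^2$. Hence

$$\mathbb E_k[T^{k+1}]\le\kappa\,\mathbb E_k\|z_i\|^2+\Big(\beta-\frac\beta N\Big)D^k. \tag{6}$$

The vector $z_i$ has mean $e^k+(1-\theta)\rho\bar d^k$ and variance $\rho^2(D^k-\|\bar d^k\|^2)$. Since $|1-\theta|=\delta\theta$, the Cauchy–Schwarz inequality gives

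$$\mathbb E_k\|z_i\|^2\le(1+\delta)\big(\|e^k\|^2+\delta\theta^2\rho^2\|\bar d^k\|^2\big)+\rho^2\big(D^k-\|\bar d^k\|^2\big).$$

Here $(1+\delta)\delta\theta^2\le1+c$, because the left side equals $1-\theta$ if $\theta\le1$ and is at most $2\delta\theta^2=c$ otherwise. With $\|\bar d^k\|^2\le D^k$ we obtain

$$\mathbb E_k\|z_i\|^2\le(1+\delta)\|e^k\|^2+(1+c)\rho^2D^k.$$

Insert this in (6). By (4) and (5), the coefficient of $D^k$ is

$$\kappa\Big[(1+c)\rho^2+\beta(1+\sigma\rho)-\rho^2-\frac\rho L\Big]=\kappa\,(\beta y^2+c\rho^2)\le\kappa\Big(1+\frac cN\Big)y^2\beta.\qquad■$$

*Theorem 3.2:* Suppose that $c\le N\delta$ and

$$g(\beta):=\sigma\sqrt\beta-\frac1{L\sqrt\beta}\ \le\ G:=\frac{N\delta-c}{\sqrt{(1+\delta)(N+c)}}. \tag{7}$$

Then, for all $k\ge0$,

$$\mathbb E_k[T^{k+1}]\le\kappa(1+\delta)\,T^k.$$

The factor $\kappa(1+\delta)$ is less than one if and only if $\delta<\sigma\rho$.

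*Proof:* Put $Y=\sqrt{(1+\delta)/(1+c/N)}$. By Lemma 3.1 it suffices to show that $y\le Y$. From (5), (7) and $G\ge0$,

$$y-\frac1y=\frac{\rho}{y\sqrt\beta}\,g(\beta)\le\frac G{\sqrt N}=Y-\frac1Y,$$

and $t\mapsto t-1/t$ is strictly increasing for $t>0$. The last assertion follows from the definition of $\kappa$. ■

This completes the convergence argument. It remains to compare (7) with the intervals written in [7].

*Corollary 3.3 ([7, Theorem 3.4], corrected):*

(i) Let $0<\alpha\le\frac1N$, $\zeta\ge\frac1{\alpha N^2}$ and

$$0<\beta\le\frac1{4\sigma^2\zeta}\left(\frac1{\alpha N}-1+\sqrt{\Big(\frac1{\alpha N}-1\Big)^2+\frac{4\sigma\zeta}L}\right)^2.$$

Then $\mathbb E_k[T^{k+1}]\le\frac\kappa{\alpha N}T^k$, and the factor is below one when $\alpha>\kappa/N$. The value $\zeta=\zeta_0:=\sqrt{\frac1N+\frac1{\alpha N}-1}$ of [7] is allowed if $N\ge2$ and $\alpha\ge\frac1{N^3-N}$. The value $\zeta=\zeta_0^2$ is always allowed.

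(ii) Let $\frac1N\le\alpha\le\sqrt{\frac{N-2}{2N^2}}$, so that $c=2N^2\alpha(\alpha-\frac1N)$. Put

$$\zeta=\sqrt{\frac{1+1/N-1/(\alpha N)}{1+c}}+\sqrt{\frac1N},\qquad A=\frac{\alpha(N-c)-1}{\zeta\alpha N(1+c)},$$

and let $0<\beta\le\sigma^{-2}\big(A+\sqrt{A^2+\sigma/L}\big)^2$. Then $\mathbb E_k[T^{k+1}]\le\kappa\big(2-\frac1{\alpha N}\big)T^k$. The factor is below one if and only if $\sigma\rho>1-\frac1{\alpha N}$.

*Proof:* The function $g$ is increasing, and it takes the value $t$ at $\beta=\big(t+\sqrt{t^2+4\sigma/L}\big)^2/(4\sigma^2)$. The two upper bounds on $\beta$ therefore say that $g(\beta)\le\delta/\sqrt\zeta$ and $g(\beta)\le2A$, respectively.

(i) Here $c=0$ and $1+\delta=1/\theta$. Thus $G=\delta\sqrt{N\theta}\ge\delta/\sqrt\zeta$, because the hypothesis on $\zeta$ is $N\theta\zeta\ge1$. So Theorem 3.2 applies.

For the two particular values of $\zeta$, note first that $N\theta\zeta_0^2=\theta+N(1-\theta)\ge1$. Next, $(N\theta\zeta_0)^2=N^2\theta-(N^2-N)\theta^2$ is concave in $\theta$. It equals $N$ at $\theta=1$ and $1+\frac{N-1}{(N^2-1)^2}$ at $\theta=\frac1{N^2-1}$, so it is at least one in between.

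(ii) Here $1+\delta=2-1/\theta$ and $c=2\theta^2\delta$, so $\delta\le c\le N\delta$. The second inequality gives $\zeta\ge2/\sqrt N$, and the first gives $(1+\delta)(N+c)\le N(1+c)^2$. Therefore

$$2A=\frac{2(N\delta-c)}{N\zeta(1+c)}\le\frac{N\delta-c}{\sqrt N(1+c)}\le G,$$

and Theorem 3.2 applies. ■

The statement in [7] also assumes $\beta\ge\frac1{\sigma L}$ in (i) and $\beta\ge\frac{1+c}{\sigma L(1+c/N)}$ in (ii). Neither bound is needed. In particular, $\beta=1/(\sigma L)$ satisfies (7) whenever $c\le N\delta$. For this weight, (4) says that $m=1/(\sigma\rho)$ solves $m^2=(N-1)m+NL/\sigma$, so $1+m\le N+\sqrt{NL/\sigma}$. If also $\delta\le\sigma\rho/2$, then $1-\kappa(1+\delta)\ge\frac1{2(1+m)}$, and $\mathbb E[T^k]\le\epsilon T^0$ after

$$\mathcal O\Big(\big(N+\sqrt{NL/\sigma}\big)\log\frac1\epsilon\Big)$$

iterations. This includes the complexity stated in [2], [7] for $\alpha=1/N$.

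## IV. Counterexamples to the uncorrected statement

The examples below show why the statement had to be changed. They are not used in the proof. Both have $n=1$, $x^*=0$ and $u^*=0$.

*Example 4.1 (part (i) for very small $\alpha$):* Let $f_i(x)=x^2/2$ for all $i$, so that $\sigma=L=1$ and $\rho=\beta/N$. Start from $x^0=0$ and $u^0\ne0$. A step changes only one stored gradient, so

$$\mathbb E[T^1]\ge(1-1/N)\,T^0>0. \tag{8}$$

Take $N=2$, $\alpha=1/50$ and $\beta=100$. Then $\kappa=1/51$, $\delta=24$ and $\zeta_0<5$. The published interval for $\beta$ contains $[1,\delta^2/\zeta_0]\supset[1,115]$, and $\kappa/N<\alpha$. All hypotheses of [7, Theorem 3.4(i)] thus hold, but the asserted factor $25/51$ contradicts (8).

The threshold in Corollary 3.3(i) is also asymptotically sharp. Fix $a\in(0,1)$ and take $\alpha=a/N^3$ and $\beta=\delta^2/\zeta_0$. As $N\to\infty$ we have $\delta\sim N^2/a$ and $\rho\sim\delta^{3/2}/N$, so the asserted factor $(1+\delta)/(1+\rho)$ tends to $\sqrt a<1$. For large $N$ the published hypotheses hold, and the conclusion again contradicts (8).

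*Example 4.2 (divergence in part (ii)):* Let $N=10$ and $\alpha=1/5$, so that $\delta=1/2$ and $c=4$. For $L\ge1$ take

$$\sigma=1/L,\qquad f_1(x)=Lx^2/2,\qquad f_j(x)=\sigma x^2/2\quad(j\ge2).$$

Let $\beta=25/7$, the published lower endpoint. The upper endpoint is at least $4A^2L^2$, with $A>0$ independent of $L$, so the hypotheses of [7, Theorem 3.4(ii)] hold for large $L$. As $L\to\infty$ we have $\rho\to\sqrt{\beta/N}$ and $\kappa\to1$. The factor $\kappa(2-\frac1{\alpha N})$ therefore tends to $3/2$.

No other analysis can give mean-square convergence here. In the variables $w=(x,\rho u_1,\dots,\rho u_N)$, the step with index $i$ is a linear map $M_i$. The second moment $\mathbb E[ww^\top]$ thus evolves by the linear operator $\mathcal M(\Sigma)=\frac1N\sum_iM_i\Sigma M_i^\top$ on symmetric matrices.

As $L\to\infty$, the map $\operatorname{prox}_{\rho f_1}$ tends to zero and the other proximal maps tend to the identity. The limiting steps preserve the plane $u_2=\dots=u_N=0$. On this plane, with $v=\rho u_1$, they send $(x,v)$ to $(0,x+0.8v)$ with probability $0.1$ and to $(x-0.2v,v)$ with probability $0.9$. Each step therefore multiplies the vector $(\mathbb E[x^2],\mathbb E[xv],\mathbb E[v^2])^\top$ by

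$$Q=\begin{pmatrix}0.9&-0.36&0.036\\0&0.9&-0.18\\0.1&0.16&0.964\end{pmatrix}.$$

Since $\det(I-Q)=-0.0036<0$, the matrix $Q$ has a real eigenvalue greater than one. By continuity, $\mathcal M$ has spectral radius greater than one for all large $L$. The matrices $ww^\top$ span the symmetric matrices, so for each such $L$ there is a starting point from which $\mathbb E[T^k]$ is unbounded.
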